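# Extending Strongly Quasiconvex Functions to the Whole Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent convergence theorems for inertial methods with Hessian-driven damping require an objective that is strongly quasiconvex on all of $\mathbb R^n$, while the standard examples have this property only on a subset. We ask when a strongly quasiconvex function on a compact convex set $K$ is the restriction of a finite strongly quasiconvex function on $\mathbb R^n$. Lipschitz functions always are. An explicit formula gives an extension with the same modulus, and a locally $\frac12$-Hölder extension with any smaller modulus; the exponent $\frac12$ is optimal. Beyond the Lipschitz class there is a dichotomy for convex bodies, decided by the sizes of their caps: either every bounded function extends with the same modulus, or no modulus of continuity weaker than Lipschitz guarantees any extension. The same criterion characterizes the convex bodies that are sublevel sets of finite strongly quasiconvex functions. Finally, smooth functions with an interior minimizer have smooth extensions with Lipschitz gradient, at an arbitrarily small cost in the constants that govern the Hessian-damped dynamics.

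*Keywords:* Generalized convexity; Strongly quasiconvex functions; Extension of functions; Sublevel sets; Hessian-driven damping.

## 1 Introduction

Let $K\subset\mathbb R^n$ be compact and convex, and let $h:K\to\mathbb R$ be strongly quasiconvex in the sense of Polyak [14]. We consider the problem

$$\text{find a strongly quasiconvex } H:\mathbb R^n\to\mathbb R \text{ such that } H=h \text{ on } K. \tag{1}$$

The question is suggested by the work of Hadjisavvas, Lara, Marcavillaca and Vuong [9]. Continuing [10], they prove exponential convergence for the system

$$\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2H(x(t))\dot x(t)+\nabla H(x(t))=0 \tag{2}$$

introduced in [1], and linear convergence for two of its discretizations. Their theorems assume strong quasiconvexity on the whole space, which is natural because nothing confines an inertial trajectory to a prescribed set. However, the two basic families in [9, Remark 2], powers $\|x\|^a$ with $0<a<1$ and ratios of quadratics, are in general strongly quasiconvex only on proper subsets. Outside these subsets the powers grow too slowly and the ratios may have poles. One is thus led to (1), and to asking how much of the modulus and of the regularity of $h$ can be kept.

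For the neighboring classes of functions, extension has been studied in detail. A convex function on a convex body has a finite convex extension exactly when it is Lipschitz (see [19]). The strongly convex case follows by subtracting a quadratic. A quasiconvex function that is bounded above can be extended by a constant, so the issue there is regularity. De Bernardi and Veselý obtained uniformly continuous quasiconvex extensions from uniformly convex sets [3], and counterexamples on domains lacking rotundity [4]. They also showed that every convex body of dimension at least two carries a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension [5, Theorem 5.3].

These results do not settle (1). Adding or subtracting a quadratic can destroy quasiconvexity, and constants are not strongly quasiconvex. Even the existence of a discontinuous solution is therefore in question. To our knowledge, the problem has not been considered before. We give three answers.

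- *Lipschitz functions* (Theorem 3). Problem (1) is solvable with the same modulus, for every $K$. With any smaller modulus, $H$ can be taken locally $\frac12$-Hölder. In general, continuity is incompatible with keeping the modulus, and no larger exponent is possible.
- *Bounded functions* (Theorem 9). Let $K$ be a convex body, and let $C(u,t)$ be its cap of depth $t$ in the direction $u$. Then (1) is solvable for all bounded $h$ if and only if
$$\sup_{\|u\|=1}\int_0^1\big(\operatorname{diam}C(u,t)\big)^2\,\frac{dt}{t}<+\infty. \tag{3}$$
When (3) fails, the Lipschitz assumption cannot be replaced by any weaker modulus of continuity.
- *Smooth functions* (Theorem 13). A $C^2$ function with an interior minimizer has an extension to which the convergence theorems of [9] apply. The modulus and the quasar-convexity constant decrease by arbitrarily small amounts. Some loss in the modulus can be unavoidable.

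Section 2 fixes the notation. Sections 3, 4 and 5 treat the three cases in turn, each with examples showing sharpness. Section 6 lists what remains open.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb B$ for the closed unit ball. A *convex body* is a compact convex set with nonempty interior. An *extension* of $h:K\to\mathbb R$ is always a real-valued function on $\mathbb R^n$ that agrees with $h$ on $K$. We abbreviate lower semicontinuous to lsc.

Whenever points $x,y$ and a number $\lambda\in[0,1]$ are given, we put

$$z:=(1-\lambda)x+\lambda y,\qquad v:=\lambda(1-\lambda)\|x-y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\|z\|^2. \tag{4}$$

A function $h$ on a convex set is *strongly quasiconvex with modulus* $\gamma>0$ if, for all $x,y$ in the set and all $\lambda\in[0,1]$,

$$h(z)\le\max\{h(x),h(y)\}-\tfrac\gamma2\,v. \tag{5}$$

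Multiplying $h$ by $2/\gamma$, we may always arrange that $\gamma=2$. Inequality (5) also makes sense for functions taking the value $-\infty$, and it is preserved by pointwise suprema. A finite quasiconvex function on $\mathbb R^n$ is bounded above on bounded sets, since on a simplex it is bounded by its values at the vertices. See [7] for a survey of the class.

The following criterion goes back to [18]. The converse is proved in [8] with modulus $\gamma/2$ and in [12] with modulus $\gamma$. We include a proof because the exact constant matters here.

**Lemma 1.** *Let $h$ be strongly quasiconvex with modulus $\gamma$ on a convex set $C$, and differentiable at $x\in C$. Then, for $y\in C$,*

$$h(y)\le h(x)\ \Longrightarrow\ \langle\nabla h(x),y-x\rangle\le-\tfrac\gamma2\|y-x\|^2. \tag{6}$$

*Conversely, a differentiable function on $\mathbb R^n$ that satisfies (6) for all $x,y$ is strongly quasiconvex with modulus $\gamma$.*

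*Proof.* For the first assertion, let $\lambda\downarrow0$ in (5). For the second, fix $x\ne y$ and $\lambda$. Put $\varphi(t)=h(x+t(y-x))$ and take $0<a'<a:=\frac\gamma2\|y-x\|^2$. Minimize

$$\max\{\varphi(s),\varphi(t)\}-a'(\lambda-s)(t-\lambda)$$

over $0\le s\le\lambda\le t\le1$. If $s<\lambda<t$, then by (6) the derivative of this expression in the direction $(1,-1)$ is at most $(a'-a)(t-s)<0$. So the minimum is attained where $s=\lambda$ or $t=\lambda$, and it is at least $\varphi(\lambda)$. Evaluating at $(0,1)$ and letting $a'\uparrow a$ gives (5). ∎

## 3 Extension of Lipschitz Functions

### 3.1 An Explicit Formula

Let $K$ be nonempty, compact and convex. Let $h:K\to\mathbb R$ be strongly quasiconvex with modulus $2$ and Lipschitz with constant $G>0$. Put

$$R:=G+\max_{x\in K}\|x\|,\qquad \Delta:=\max_Kh-\min_Kh,\qquad S_c:=\{x\in K:h(x)\le c\}.$$

Fix $\eta\in[0,1]$. Define $\omega(t)=0$ for $t\le0$ and, for $t>0$,

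$$\omega(t):=\begin{cases}t+\Delta,&\text{if }\eta=0,\\ t+G\sqrt{t/\eta},&\text{if }\eta>0.\end{cases}$$

Our extension is

$$H(z):=\sup_{\|p\|\le R}\ \min_{x\in K}\Big\{h(x)+\omega\big(\|z-p\|^2-\|x-p\|^2\big)\Big\}. \tag{7}$$

The minimum is attained because $\omega$ is lsc. The form of (7) is inspired by McShane's extension [13] and the Lasry–Lions double envelope [11]. Its sublevel sets are intersections of balls, that is, strongly convex sets as studied by Vial [17].

For $d\ge0$ let $\tau(d):=\max\{t\ge0:\omega(t)\le d\}$. Thus $\tau(d)=\max\{d-\Delta,0\}$ if $\eta=0$, and $\tau$ is the inverse of $\omega$ on $[0,+\infty[$ if $\eta>0$. In both cases $\tau$ is nondecreasing and $1$-Lipschitz, $\tau(0)=0$, and $\omega(t)\le d$ is equivalent to $t\le\tau(d)$. Moreover, for $x,y\in K$,

$$\tau\big(|h(x)-h(y)|\big)\le\eta\|x-y\|^2,\qquad |h(x)-h(y)|\le\omega\big(\|x-y\|^2\big). \tag{8}$$

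For $x,m\in S_c$ set $w(x,c):=\|x\|^2+\tau(c-h(x))$ and

$$W(m,c):=\sup\Big\{\sum_i\lambda_iw(x_i,c):\ x_i\in S_c,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=m\Big\},$$

where the sums are finite. The function $W(\cdot,c)$ is concave. For fixed points $x_i$, optimizing the weights is a linear program, so it suffices to use affinely independent points. There are at most $n+1$ of these. By compactness, the supremum is attained and $W$ is upper semicontinuous on the epigraph of $h$.

The main step is to bound how fast $W$ decreases when the level $c$ is lowered.

**Proposition 2.** *Let $\sigma:=1+2\eta$. If $m\in S_c$, $v\ge0$ and $W(m,c)\ge\|m\|^2+v$, then*

$$m\in S_{c-s}\quad\text{and}\quad W(m,c-s)\ge W(m,c)-\sigma s \tag{9}$$

*for $s=v/\sigma$.*

*Proof.* We first show that if $W(m,c)>\|m\|^2$, then (9) holds for all small $s>0$. Take an optimal representation of $m$ with affinely independent points $x_0,\dots,x_k$ and positive weights. Let $a$ be the affine function on their affine hull with $a(x_i)=w(x_i,c)$, so that $a(m)=W(m,c)$. For small $s$ we construct points $x_i'\in S_{c-s}$ in this affine hull such that

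$$w(x_i',c-s)\ge a(x_i')-\sigma s. \tag{10}$$

If $h(x_i)<c$, take $x_i'=x_i$. Then (10) holds because $\tau$ is $1$-Lipschitz.

If $h(x_i)=c$, then $k\ge1$, since otherwise $W(m,c)=\|m\|^2$. Choose $j\ne i$ and $\theta\in\,]0,\frac12]$ with $\theta(1-\theta)\|x_i-x_j\|^2=s$. Put $x_i'=(1-\theta)x_i+\theta x_j$, which lies in $S_{c-s}$ by (5). By (4) and (8),

$$a(x_i')=\|x_i'\|^2+s+\theta\,\tau\big(h(x_i)-h(x_j)\big)\le\|x_i'\|^2+s+2\eta s,$$

which gives (10).

As $s\downarrow0$, each $x_i'$ tends to $x_i$. Hence, for small $s$, the point $m$ is still a convex combination of the $x_i'$, and so $m\in S_{c-s}$. Averaging (10) with the new weights yields (9).

Now consider the set of $s\in[0,v/\sigma]$ satisfying (9). It contains $0$ and is closed, by upper semicontinuity. Let $s^*$ be its largest element. If $s^*<v/\sigma$, then $W(m,c-s^*)>\|m\|^2$. The first part, applied at the level $c-s^*$, then contradicts the maximality of $s^*$. ∎

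**Theorem 3.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $h:K\to\mathbb R$ be Lipschitz and strongly quasiconvex with modulus $\gamma$. Then:*

*(a) $h$ has an lsc extension that is strongly quasiconvex with modulus $\gamma$.*

*(b) For every $\gamma'\in\,]0,\gamma[$, $h$ has a locally $\frac12$-Hölder extension that is strongly quasiconvex with modulus $\gamma'$.*

*Proof.* Assume $\gamma=2$ and define $H$ by (7). We show that $H$ is an lsc extension with modulus $2/\sigma$, and that it is locally $\frac12$-Hölder if $\eta>0$. Then (a) follows with $\eta=0$, and (b) with $\eta$ small.

*Regularity.* The function $H$ is finite. It is lsc because $\omega$ is lsc and $K$ is compact. If $\eta>0$, then $|\omega(t)-\omega(t')|\le\omega(|t-t'|)$, and therefore

$$|H(z)-H(z')|\le\omega\big((\|z\|+\|z'\|+2R)\,\|z-z'\|\big).$$

*Values on $K$.* Let $z\in K$. Taking $x=z$ in (7) gives $H(z)\le h(z)$. By Rademacher's theorem in the affine hull of $K$, there are points $z_i\to z$ in the relative interior of $K$ at which $h$ is differentiable. We may assume that the gradients converge to some $g$ with $\|g\|\le G$. If $x\in K$ and $h(x)<h(z)$, then (6) at $z_i$ gives, in the limit, $\langle g,x-z\rangle\le-\|x-z\|^2$. For $p=z-g\in R\mathbb B$ we obtain

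$$\|z-p\|^2-\|x-p\|^2=-\|x-z\|^2-2\langle g,x-z\rangle\ge\|x-z\|^2.$$

By (8), the expression in braces in (7) is then at least $h(z)$. The same is trivially true if $h(x)\ge h(z)$. Hence $H(z)=h(z)$.

*Sublevel sets.* By (7), $H(z)\le c$ means that for each $p\in R\mathbb B$ there is $x\in S_c$ with $w(x,c)+2\langle p,z-x\rangle\ge\|z\|^2$. Equivalently, $S_c\ne\emptyset$ and

$$\min_{\|p\|\le R}\ \max_{m\in S_c}\big\{W(m,c)+2\langle p,z-m\rangle\big\}\ge\|z\|^2.$$

Both sets are compact and convex. The expression is affine in $p$, and concave and upper semicontinuous in $m$. By the minimax theorem [16], the minimum and maximum can be exchanged, so

$$H(z)\le c\iff W(m,c)\ge\|z\|^2+2R\|z-m\|\ \text{ for some } m\in S_c. \tag{11}$$

*Strong quasiconvexity.* Let $x,y\in\mathbb R^n$, let $z,v$ be as in (4), and put $c=\max\{H(x),H(y)\}$. Let $m_x,m_y$ be given by (11) and put $m=(1-\lambda)m_x+\lambda m_y$. Concavity of $W(\cdot,c)$ gives

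$$W(m,c)\ge\|z\|^2+2R\|z-m\|+v\ge\|m\|^2+v.$$

The last step uses $\|z\|^2\ge\|m\|^2+2\langle m,z-m\rangle$ and $\|m\|\le R$. By Proposition 2, $m\in S_{c-v/\sigma}$ and

$$W(m,c-v/\sigma)\ge\|z\|^2+2R\|z-m\|.$$

Now (11) yields $H(z)\le c-v/\sigma$. ∎

**Remark 4.** The constants in this proof do not depend on $n$. In contrast with the quasiconvex theory of [3, 4, 5], no rotundity of $K$ is needed to obtain a continuous extension.

### 3.2 Sharpness

The first example shows that parts (a) and (b) cannot be merged.

**Example 5.** Let $h(x)=x^2/2$ on $K=[0,1]$. For $0\le y\le z\le x\le 1$ we have $h(x)-h(z)\ge(x-z)(z-y)=v$, so $h$ has modulus $2$. Let $H$ be an extension with modulus $2$. If $y<0$ and $H(y)\le H(\frac12)$, then (6) gives $\frac12(y-\frac12)\le-(y-\frac12)^2$, which is false. Hence $H>\frac18$ on $]-\infty,0[$, while $H(0)=0$. Every extension with the same modulus is discontinuous.

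The second example shows that the exponent $\frac12$ cannot be raised, even if the extension is only required to be quasiconvex.

**Example 6.** Let $K=\{x\in\mathbb R^2:\|x\|\le1,\ x_2\ge0\}$, $a_j=4^{-j}$ and $I=\bigcup_{j\ge1}\,]a_j,2a_j[$. Let $\zeta(r)=\operatorname{dist}(r,\mathbb R\setminus I)$. On $[0,1]$, let $\varphi$ be the primitive, vanishing at $0$, of the function equal to $2$ on $I$ and to $2/\sqrt r$ elsewhere. Then $\varphi_0:=\varphi-\zeta$ has derivative at least $1$ almost everywhere. Define

$$h(x):=\max\big\{\varphi_0(\|x\|^2),\ \varphi(\|x\|^2)-x_2\big\}.$$

This function is Lipschitz, because $s\mapsto\varphi(s^2)$ is $4$-Lipschitz on $[0,1]$.

We check that $h$ has modulus $2$. Let $c=\max\{h(x),h(y)\}$. By (4), $\varphi_0(\|z\|^2)\le c-v$. This proves (5) if $\|z\|^2\notin I$. If $\|z\|^2\in\,]a_j,2a_j[$, we also need $g_j(z)\le c-v$, where

$$g_j(q):=\varphi(a_j)+2(\|q\|^2-a_j)-q_2.$$

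Since $g_j$ is strongly convex with modulus $4$, it suffices to show that $g_j(q)\le c$ for $q\in\{x,y\}$. If $\|q\|^2\ge a_j$, then $g_j(q)\le h(q)$, because $\varphi'\ge2$. Otherwise $g_j(q)\le\varphi(a_j)=\varphi_0(a_j)\le\varphi_0(\|z\|^2)\le c$.

Now let $H$ be any quasiconvex extension. Take $x^j$ with $\|x^j\|^2=\frac32a_j$ and $x^j_2=a_j/10$, and put $y^j=(0,-7a_j)$. Near $x^j$ we have $H=g_j$, and

$$\langle\nabla g_j(x^j),y^j-x^j\rangle=\tfrac{11}{10}a_j-\tfrac{14}5a_j^2>0.$$

Quasiconvexity therefore forces

$$H(y^j)>h(x^j)\ge\varphi(a_j)\ge\int_{a_j/2}^{a_j}\frac{2\,dr}{\sqrt r}\ge\sqrt{a_j}=\sqrt{\|y^j\|/7}.$$

Since $H(0)=0$, the function $H$ is not Hölder near $0$ with any exponent larger than $\frac12$.

## 4 Extension of Bounded Functions

Without the Lipschitz assumption, the shape of the domain becomes decisive. For a convex body $K$, a unit vector $u$ and $t\ge0$, let

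$$C(u,t):=\Big\{x\in K:\langle u,x\rangle\ge\max_{y\in K}\langle u,y\rangle-t\Big\}.$$

Put $D:=\operatorname{diam}K$ and

$$\ell_j(u):=\operatorname{diam}C(u,2^{-j}),\qquad J(K):=\sup_{\|u\|=1}\sum_{j=0}^\infty\ell_j(u)^2.$$

Since caps increase with $t$, the condition $J(K)<+\infty$ is equivalent to (3).

### 4.1 The Cap Criterion

We need two auxiliary results. The first says that a strongly quasiconvex function must increase by a definite amount at each dyadic distance from a flat part of a sublevel set.

**Proposition 7.** *Let $H:\mathbb R^n\to\mathbb R$ be strongly quasiconvex with modulus $\gamma$, and let $\|u\|=1$. Suppose that $H(x_0)\le c$, and that $H(x)\ge c$ whenever $\langle u,x-x_0\rangle>0$. Let $I\subset\{0,1,2,\dots\}$, and for $j\in I$ let $y_j$ satisfy $H(y_j)\le c$ and $\langle u,y_j-x_0\rangle\ge-2^{-j}$. Then*

$$\sum_{j\in I}\|y_j-x_0\|^2\le\frac{128}{3\gamma}\big(H(x_0+u)-c\big).$$

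*Proof.* Let $m_j$ be the infimum of $H$ on $P_j:=\{x:\langle u,x-x_0\rangle\ge2^{-j}\}$. Then $H(x_0+u)\ge m_0\ge m_1\ge\dots\ge c$.

Let $j\in I$ and $x\in P_j$. One of the points $y\in\{x_0,y_j\}$ satisfies $\|x-y\|\ge\frac12\|y_j-x_0\|$. Also $H(y)\le H(x)$ and $\frac34x+\frac14y\in P_{j+1}$. By (5),

$$m_{j+1}\le H(x)-\tfrac{3\gamma}{128}\|y_j-x_0\|^2.$$

Take the infimum over $x\in P_j$ and sum over $j\in I$. ∎

The second result constructs a finite barrier around $K$ when these increments are summable.

**Proposition 8.** *Suppose that $J(K)<+\infty$, and let $r_0:=\max_{x\in K}\|x\|$. There is a function $B$ on $\mathbb R^n$ satisfying (5) with $\gamma=2$, such that $B=-\infty$ on $K$ and*

$$\max\{0,\|x\|^2-r_0^2\}\le B(x)<+\infty\qquad\text{for } x\notin K.$$

*Proof.* Fix a unit vector $u$ and $x_0\in C(u,0)$. For $t>0$ define

$$\varrho(t):=D^2+\sum_{j\ge0:\ 2^{-j}\ge t}2^{j+1}\ell_j(u)^2,\qquad \Phi(t):=\int_0^t\varrho(s)\,ds\le D^2t+2J(K),$$

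$$F(x,t):=\langle u,x-x_0\rangle+\frac{\|x-x_0\|^2}{\varrho(t)}-t.$$

The function $\varrho$ is nonincreasing.

We claim that $F(y,t)\le0$ for $y\in K$. With $\delta=\langle u,x_0-y\rangle\ge0$, the claim reads $\|y-x_0\|^2\le\varrho(t)(t+\delta)$. This is clear if $t+\delta>1$. Otherwise choose $j\ge0$ with $2^{-j-1}<t+\delta\le2^{-j}$. Then $x_0,y\in C(u,2^{-j})$, and

$$\|y-x_0\|^2\le\ell_j(u)^2\le2^{j+1}\ell_j(u)^2(t+\delta)\le\varrho(t)(t+\delta).$$

Let $T(x):=\sup\big(\{0\}\cup\{t>0:F(x,t)>0\}\big)$. Then $T=0$ on $K$, and

$$T(x)\le\|x-x_0\|+\|x-x_0\|^2/D^2.$$

Put $\phi_{u,x_0}(x):=\Phi(T(x))$ if $T(x)>0$, and $\phi_{u,x_0}(x):=-\infty$ otherwise.

To verify (5) for $\phi_{u,x_0}$, we may assume $T(z)>0$. Let $t=\max\{T(x),T(y)\}$. For every $s>t$, identity (4) gives $F(z,s)\le-v/\varrho(s)$. So if $r>0$ and $F(z,r)>0$, then $r\le t$ and

$$0<F(z,r)\le F(z,s)+s-r\le s-r-v/\varrho(s).$$

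Hence $v\le\varrho(s)(s-r)\le\Phi(s)-\Phi(r)$. Letting $s\downarrow t$ and taking the supremum over such $r$, we get $\Phi(T(z))\le\Phi(t)-v$, as required.

The function equal to $\|x\|^2-r_0^2$ for $\|x\|>r_0$, and to $-\infty$ otherwise, also satisfies (5) with $\gamma=2$. Let $B$ be the supremum of this function and of all the $\phi_{u,x_0}$. The bounds on $\Phi$ and $T$ show that $B<+\infty$.

Finally, let $x\notin K$. Let $x_0$ be its projection onto $K$ and put $u=(x-x_0)/\|x-x_0\|$. Then $x_0\in C(u,0)$ and $T(x)>0$, so $B(x)>0$. ∎

**Theorem 9.** *Let $K\subset\mathbb R^n$ be a convex body. Let $\psi:[0,+\infty[\,\to[0,+\infty[$ be continuous, concave and nondecreasing, with $\psi(0)=0$ and $\psi(t)/t\to+\infty$ as $t\downarrow0$. The following assertions are equivalent.*

*(a) $J(K)<+\infty$.*

*(b) $K=\{x:H(x)\le c\}$ for some strongly quasiconvex $H:\mathbb R^n\to\mathbb R$ and some $c\in\mathbb R$.*

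*(c) Every strongly quasiconvex $h:K\to\mathbb R$ that is bounded above has a strongly quasiconvex extension with the same modulus.*

*(d) Every strongly convex $h:K\to\mathbb R$ satisfying $|h(x)-h(y)|\le A\,\psi(\|x-y\|)$ for some constant $A$ has a strongly quasiconvex extension with some modulus.*

*Proof.* **(a) implies (b) and (c).** Let $h$ have modulus $2$ and $\bar h:=\sup_Kh<+\infty$. With $B$ from Proposition 8, put $H=h$ on $K$ and $H=B+2r_0^2+\bar h$ outside $K$. Then $H(x)\ge\bar h+\|x\|^2+r_0^2$ for $x\notin K$.

If $z\notin K$, inequality (5) for $H$ follows from (5) for $B$. If $x,y\in K$, it holds by assumption. In the remaining case, $z\in K$ and at least one of $x,y$ is outside $K$. Then, by (4),

$$\max\{H(x),H(y)\}\ge\bar h+\max\{\|x\|^2,\|y\|^2\}\ge h(z)+v.$$

This proves (c). Since $K=\{H\le\bar h\}$, the choice $h=\|\cdot\|^2$ proves (b).

**(b) implies (a).** Given $u$, choose $x_0\in C(u,0)$ and points

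$$y_j\in C(u,2^{-j})\quad\text{with}\quad\|y_j-x_0\|\ge\tfrac12\ell_j(u). \tag{12}$$

Proposition 7 bounds $\sum_j\ell_j(u)^2$ independently of $u$, because $H$ is bounded above on $K+\mathbb B$.

**(c) implies (d)** trivially.

**(d) implies (a).** Let $p_0,\dots,p_n$ be the vertices of a simplex containing $K$. The function $d(x):=\operatorname{dist}(x,\partial K)$ is concave and $1$-Lipschitz on $K$. Hence the functions

$$h_i(x):=\|x-p_i\|^2-\psi(d(x)),\qquad i=0,\dots,n,$$

are strongly convex on $K$. They satisfy the continuity condition in (d), since $\psi$ is subadditive and $t\le D\psi(t)/\psi(D)$ on $[0,D]$. Let $H_i$ be strongly quasiconvex extensions, with a common modulus $\gamma>0$. Put

$$M:=\max_i\Big(\sup_{K+\mathbb B}H_i-\min_Kh_i\Big)<+\infty.$$

First let $u$ be such that $C(u,0)$ is a single point $x_0$. We claim that

$$H_i(x)\ge h_i(x_0)\quad\text{whenever }\langle u,x-x_0\rangle>0. \tag{13}$$

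For $s>0$, let $x_s$ minimize $h_i-s\langle u,\cdot\rangle$ on $K$. On a segment from a boundary point to an interior point, $d$ grows at least linearly, so $h_i$ has initial slope $-\infty$. Thus $x_s\in\operatorname{int}K$. Also $0\le s\langle u,x_0-x_s\rangle\le h_i(x_0)-h_i(x_s)$, so $x_s\to x_0$ as $s\to+\infty$.

Let $x$ be as in (13). The points $x'\in\,]x_s,x]$ close to $x_s$ belong to $K$ and satisfy

$$h_i(x')\ge h_i(x_s)+s\langle u,x'-x_s\rangle>h_i(x_s).$$

By quasiconvexity, $H_i(x)>h_i(x_s)$. Letting $s\to+\infty$ proves (13).

Choose $y_j$ as in (12). The affine function $p\mapsto\|x_0-p\|^2-\|y_j-p\|^2$ is nonnegative at $y_j\in K$, hence at some vertex $p_i$. For this index $i=i(j)$,

$$h_i(y_j)\le\|y_j-p_i\|^2\le\|x_0-p_i\|^2=h_i(x_0).$$

Apply Proposition 7 to each $H_i$, with $c=h_i(x_0)$ and $I=\{j:i(j)=i\}$. Adding the results gives

$$\sum_{j\ge0}\ell_j(u)^2\le\frac{512(n+1)M}{3\gamma}. \tag{14}$$

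The directions $u$ just considered are those at which the support function of $K$ is differentiable, so they are dense in the sphere. Given any unit vector $u'$ and any $k$, choose such a $u$ with $\|u-u'\|D\le2^{-k}$. Then $C(u',2^{-j})\subset C(u,2^{-j+1})$ for $1\le j\le k$. Consequently $J(K)$ is at most $D^2$ plus the right-hand side of (14). ∎

### 4.2 Which Bodies Satisfy the Criterion

**Remark 10.**

(i) If $\partial K$ contains a segment, then $J(K)=+\infty$. Thus on a polytope of dimension at least two, for every exponent less than $1$, some Hölder continuous strongly convex function has no strongly quasiconvex extension at all. The Lipschitz assumption in Theorem 3 is therefore optimal.

(ii) For ellipsoids and for $\ell_p$ balls with $1<p<\infty$, the numbers $\ell_j(u)$ decay geometrically, uniformly in $u$. Hence (c) holds on these bodies. This includes non-Lipschitz strongly convex functions, which have no finite convex extension.

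Strict convexity and smoothness of the boundary do not suffice. The threshold lies among the infinitely flat boundaries.

**Example 11.** Let $a>0$ and $f(s)=\exp(-|s|^{-a})$, with $f(0)=0$. Choose $r>0$ so small that $g(t):=f(\sqrt t)$ is convex on $[0,r^2]$. Consider the smooth, strictly convex body

$$K_a:=\{x\in\mathbb R^2:f(x_1)+f(x_2)\le f(r)\}.$$

Then *the assertions of Theorem 9 hold for $K_a$ if and only if $a<2$.*

Indeed, $g$ is convex and superadditive on $[0,r^2]$, so for $s,s'\in[-r,r]$,

$$\tfrac12\big(f(s)+f(s')\big)\ge f\big(\tfrac{s+s'}2\big)+f\big(\tfrac{s-s'}2\big).$$

If $x,y\in C(u,t)$, their midpoint $m$ therefore satisfies $f(m_1)+f(m_2)\le f(r)-f(\|x-y\|/3)$. Since $m$ is within distance $t$ of $\partial K_a$ and $f$ is Lipschitz, $f(\|x-y\|/3)=O(t)$. Hence $\ell_j(u)=O(j^{-1/a})$, uniformly in $u$.

Conversely, $(\pm s,r-t)\in K_a$ whenever $f(s)\le f(r)-f(r-t)$, and the right-hand side is asymptotic to $f'(r)t$. So $\ell_j((0,1))$ is of exact order $j^{-1/a}$. Finally, $\sum_{j\ge1}j^{-2/a}$ converges exactly when $a<2$.

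## 5 Smooth Extensions and Hessian-Driven Damping

In this section $K$ is a convex body and $h$ is of class $C^k$ near $K$, where $2\le k\le\infty$. We assume that $h$ is strongly quasiconvex on $K$ with modulus $\gamma$, and that its minimizer $\bar x$ over $K$ lies in $\operatorname{int}K$.

Besides $\gamma$, the rate in [9, Theorem 5] involves a constant $\kappa>0$ in the quasar-convexity inequality

$$\langle\nabla h(x),x-\bar x\rangle\ge\kappa\,(h(x)-h(\bar x)). \tag{15}$$

As observed in [9, Subsection 3.2], this holds on $K$ with $\kappa=\gamma/L$, where $L$ is a Lipschitz constant of $\nabla h$ on $K$. It may hold with a much larger $\kappa$, so we preserve the two constants separately.

### 5.1 Preserving Both Constants

Convexification by an exponential is classical (see [2]). We use a version that retains the modulus.

**Proposition 12.** *For every $\gamma'\in\,]0,\gamma[$ there are $M,\delta>0$ such that, for all $x,y\in K+\delta\mathbb B$,*

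$$\langle\nabla h(x),y-x\rangle+\frac{\gamma'}2\|y-x\|^2\le\frac{e^{M(h(y)-h(x))}-1}{M}. \tag{16}$$

In terms of $f=e^{Mh}$, inequality (16) is the *linear* condition

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\gamma'Mf(x)\|y-x\|^2. \tag{17}$$

*Proof.* First,

$$\langle\nabla^2h(x)\xi,\xi\rangle\ge\gamma\|\xi\|^2\qquad\text{for } x\in K,\ \xi\perp\nabla h(x). \tag{18}$$

For interior $x$, apply (5) to the points $x\pm t\xi$ with $\lambda=\frac12$, and let $t\to0$. On $\partial K$ we have $\nabla h\ne0$, by (6) with $y=\bar x$, so (18) follows there by continuity.

Suppose the proposition is false. Then for all large $i$ there are $x_i,y_i\in K+\frac1i\mathbb B$ violating (16) with $M=i$. We may assume $x_i\to x\in K$ and $y_i\to y\in K$. The right-hand side of (16) is nondecreasing in $M$. So, for each fixed $M$, these pairs eventually violate (16).

If $x\ne y$, let $i\to\infty$ and then $M\to\infty$. This gives $h(y)\le h(x)$ and

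$$\langle\nabla h(x),y-x\rangle+\tfrac{\gamma'}2\|y-x\|^2\ge0,$$

contradicting (6).

If $x=y$, then $\nabla^2h(x)-\gamma'\mathrm{Id}$ is positive definite on $\nabla h(x)^\perp$, by (18). By Finsler's lemma, adding $M\nabla h(x)\nabla h(x)^\top$ makes it positive definite on $\mathbb R^n$ for some $M>0$. For $f=e^{Mh}$, continuity then gives $\nabla^2f(q)\succeq\gamma'Mf(q')\mathrm{Id}$ for all $q,q'$ in a ball around $x$. Taylor's formula yields (17) on this ball, again a contradiction. ∎

We now join $h$ to a steep strongly convex function by a smoothed maximum, in the spirit of the gluing arguments for convex functions in [6, 19]. Choosing a positively homogeneous smoothing preserves (17).

**Theorem 13.** *Under the assumptions of this section, suppose that (15) holds on $K$. Let $0<\gamma'<\gamma$ and $0<\kappa'<\kappa$. Then $h$ has a $C^k$ extension $H$ such that:*

*(a) $\nabla H$ is Lipschitz on $\mathbb R^n$;*

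*(b) $H$ is strongly quasiconvex on $\mathbb R^n$ with modulus $\gamma'$, and its minimizer is $\bar x$;*

*(c) $H$ satisfies (15) on $\mathbb R^n$ with the constant $\kappa'$.*

*Proof.* Assume $\bar x=0$ and $h(0)=0$. By (18), $\nabla^2h(0)$ is positive definite, so expanding (15) at $0$ shows that $\kappa\le2$.

Take $M,\delta$ from Proposition 12 and put $U=K+\delta\mathbb B$. Since $h>0$ on $\partial K$, we can decrease $\delta$ and choose $\varepsilon\in\,]0,1[$ so that

$$\langle\nabla h(x),x\rangle\ge\kappa'(h(x)+\varepsilon)\qquad\text{for }x\in U\setminus K. \tag{19}$$

*Construction.* Convex bodies with $C^\infty$ boundary are dense in the Hausdorff metric [15, Section 3.4]. Choose one that contains $K$ in its interior and is contained in $\operatorname{int}U$, and let $\mu$ be its gauge. For small $\nu>0$, the function $Q=\mu^2+\nu\|\cdot\|^2$ satisfies

$$\max_KQ<1<\min_{\mathbb R^n\setminus\operatorname{int}U}Q.$$

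It is strongly convex, differentiable, positively homogeneous of degree $2$, and $C^\infty$ away from $0$. Put $b=A(Q-1)$ and $\hat h=1+\max_Uh$. For large $A$, the function $b$ is strongly convex with modulus $\gamma$, we have $b\le-1$ on $K$ and $b\ge\hat h$ outside $\operatorname{int}U$, and

$$\langle\nabla b(x),x\rangle=2AQ(x)\ge\kappa'\max\{b(x),\hat h\}\qquad\text{for }x\notin K. \tag{20}$$

Since $s\le(e^{Ms}-1)/M$, the function $b$ satisfies (16) on $\mathbb R^n$.

Let $\chi\ge0$ be an even $C^\infty$ function supported in $[-M\varepsilon/2,M\varepsilon/2]$, with $\int e^t\chi(t)\,dt=1$. For $r,s>0$ put

$$N(r,s):=\int\max\{re^t,se^{-t}\}\chi(t)\,dt=\sqrt{rs}\int e^{|t+\frac12\log(r/s)|}\chi(t)\,dt.$$

The function $N$ is $C^\infty$, convex, positively homogeneous and nondecreasing in each variable. Moreover $N(r,s)\ge\max\{r,s\}$, with equality if $|\log(r/s)|\ge M\varepsilon$. Define

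$$H:=\frac1M\log N\big(e^{Mh},e^{Mb}\big)\ \text{ on }U,\qquad H:=b\ \text{ outside }U.$$

The compact set $E:=\{x\in U:b(x)\le h(x)+\varepsilon\}$ satisfies $K\subset E\subset\operatorname{int}U$. By the properties of $N$,

$$H=h\text{ near }K,\qquad H=b\text{ outside }E,\qquad H\le h+\varepsilon\text{ on }E,\qquad H\ge b\text{ on }\mathbb R^n.$$

In particular, $H$ is a $C^k$ extension of $h$.

*(a)* The Hessian of $b$ is homogeneous of degree $0$, and $E$ is compact. So $\nabla^2H$ is bounded.

*(b)* Let $H(y)\le H(x)$. If $x\notin E$, then $b(y)\le b(x)$ and $\nabla H(x)=\nabla b(x)$, so (6) holds for $H$.

If $x\in E$, then $b(y)\le h(x)+\varepsilon<\hat h$, so $y\in U$. Write $f_1=e^{Mh}$, $f_2=e^{Mb}$ and $f=e^{MH}$. Let $\theta_1,\theta_2\ge0$ be the partial derivatives of $N$ at $(f_1(x),f_2(x))$. By convexity and homogeneity,

$$f(y)\ge\sum_i\theta_if_i(y),\qquad f(x)=\sum_i\theta_if_i(x),\qquad\nabla f(x)=\sum_i\theta_i\nabla f_i(x).$$

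Both $f_i$ satisfy (17) at $(x,y)$, hence so does $f$. Thus $H$ satisfies (16) at $(x,y)$, with a nonpositive right-hand side. Lemma 1 now shows that $H$ has modulus $\gamma'$. Since $\nabla H(0)=0$, (6) shows that $0$ is its unique minimizer.

*(c)* On $K$ the inequality follows from (15), and outside $E$ it follows from (20). On $E\setminus K$, the vector $\nabla H(x)$ is a convex combination of $\nabla h(x)$ and $\nabla b(x)$, with weights $\theta_if_i(x)/f(x)$. By (19) and (20),

$$\langle\nabla H(x),x\rangle\ge\kappa'(h(x)+\varepsilon)\ge\kappa'H(x).\qquad∎$$

One cannot take $\gamma'=\gamma$, even for the ratios considered in [9, Remark 2].

**Example 14.** On $K=[-1,1]\times[0,\frac12]$ let

$$h(x)=\frac{x_1^2+(x_2-\frac14)^2}{1-x_2}.$$

Its minimizer is interior. For each $c$, the function $x\mapsto(1-x_2)(h(x)-c)$ is strongly convex with modulus $2$. Taking $c=\max\{h(x),h(y)\}$ and using $0<1-z_2\le1$, we see that $h$ has modulus $2$.

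On $K$ we have $h(\pm1,x_2)-h(0,x_2)=1/(1-x_2)$. Every differentiable extension therefore satisfies

$$H(\pm1,-t)-H(0,-t)=1-t+o(t)\qquad\text{as }t\downarrow0.$$

Modulus $2$ would require one of these two differences to be at least $1$. So $h$ has an extension with modulus $2$, by Theorem 3, but no differentiable one.

### 5.2 Consequence for Inertial Methods

**Corollary 15.** *The function $H$ of Theorem 13 satisfies the assumptions on the objective in [9, Theorems 5, 13 and 17], which concern the system (2) and its Heavy Ball and Nesterov discretizations. In particular, if*

$$0<\alpha\le(\kappa'+2)\sqrt{\frac{\gamma'}{8\kappa'}},\qquad0<\beta\le\frac{\kappa'+2}{\kappa'\alpha},$$

*then every solution of (2), whether or not it stays in $K$, satisfies*

$$\frac{\gamma'}4\|x(t)-\bar x\|^2\le H(x(t))-h(\bar x)=O\big(e^{-\alpha\kappa't/(\kappa'+2)}\big).$$

*Proof.* The assumptions in question are twice differentiability and properties (a)–(c). The displayed estimate is [9, Theorem 5] applied to $H$. ∎

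## 6 Conclusions

A Lipschitz strongly quasiconvex function on a compact convex set is always the restriction of a global one with the same modulus. The corresponding statement for all bounded functions on a convex body holds exactly under the cap condition (3). For smooth functions with an interior minimizer, the constants that enter the continuous-time rate of [9] need only be verified on $K$, provided the objective is modified outside $K$.

Two questions are not settled here. Theorem 13 uses compactness and gives no explicit Lipschitz constant for $\nabla H$; such a bound would make the step sizes of the discrete methods explicit. Also, when $J(K)=+\infty$, we have no criterion deciding whether an individual non-Lipschitz function extends.
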